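\documentclass[12pt,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\cX}{{\mathcal X}}
\newcommand{\bbD}{{\mathbb D}}
\newcommand{\bbR}{{\mathbb R}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}
\title{Sharp stability of the most likely completion in entropy-regularized transport over networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
{\bf Abstract.} When the marginals of a regularized transport problem are known only in part, the optimal flow supplies the masses that were not observed. We ask how much this completion can amplify an error in the data. For a Markov prior and readings taken at single nodes, at any times, the answer is a factor of two: if the readings change by $\eta$ in $\ell^1$, the mass on any node or edge at any time changes by at most $2\eta$. The constant is optimal and does not depend on the graph, the prior, the horizon or the number of readings. It persists under noisy readings, capacities and convex congestion costs. No other linear information on the marginals is stable in this way. If moments, or any other statistics not equivalent to readings at single nodes, are given at each time, the worst-case amplification grows at least exponentially with the horizon.
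\end{abstract}
\maketitle

\section{Introduction}

Schr\"odinger bridges have been used both to plan flows over networks and to estimate them from aggregate data, see e.g.\ \cite{CGPT,EHJK,HRCK,MHAK,MMKK}. Pathan and Pavon \cite{PP} consider a known number of vehicles whose initial and final distributions are observed only at some nodes, or only through some moments. They select the law on paths which fits the data and is closest to a prior in relative entropy. Its marginals provide a {\em most likely completion} of the data. Suppose now that one sensor is off by one vehicle. By how many vehicles can the completion be off at a node where there is no sensor?

One might expect no universal answer. Recovering hidden states from a few outputs is usually ill-conditioned, and a Boltzmann prior at low temperature has weights of very different orders of magnitude. We show that the answer is nevertheless {\em two}. Let the prior be any Markov chain, and let readings be taken at any nodes and times. If the readings change by $\eta$ in $\ell^1$, the old and new masses $m,m'$ on any node or edge, at any time, satisfy
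\[
\tfrac12|m-m'|\le \max(m,m')-\sqrt{mm'}\le\eta .
\]
The second inequality is sharp for every ratio $m'/m$, already in the setting of \cite{PP}. We also prove a converse. Suppose that a fixed list of linear statistics of the marginal is given at every time. Either the list is equivalent to readings at single nodes, or the worst-case amplification over $N$ steps is at least a constant times $((1+\sqrt5)/2)^N$. The two kinds of information studied in \cite{PP} fall on opposite sides of this dichotomy.

Quantitative stability of Schr\"odinger bridges has been studied mostly for fully prescribed marginals, see \cite{CL,EN,CCGT,DLP} and, for many observation times, \cite{YKS}. These works estimate the whole coupling or its potentials, with constants that depend on the prior or on the regularity of the marginals. For partial readings at many times, \cite{MHAK} gives an algorithm, and \cite{MMKK} characterizes uniqueness in a variant with unknown total mass. We know of no earlier bound for this problem which is uniform in the prior.

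The closest result seems to be the ripple theorem of Granot and Veinott \cite{GV}, see also \cite{EFO}. It says that, when a flow minimizes a sum of convex arc costs, a perturbation of one arc changes no other arc flow by more than its own. Relative entropy on paths is not such a sum, since in terms of flows it contains a concave term $-q\log q$ for each intermediate node. In fact, the constant one is false here. Our bound for the two end marginals, where the constant is one, is akin to the $L^1$-contraction principles of \cite{JKT,LS}. We use two classical tools: watching a chain only on a subset of its states \cite{KS}, and testing an equation against a monotone function of its solution \cite{BS}. The new steps are an inequality for the rank-one parts of a scaled matrix, and a splitting of nodes which turns convex costs into exact readings.

Section \ref{background} formulates the problem. Section \ref{nodes} proves the main bound and derives from it an algorithm with an error certificate. The examples of Section \ref{examples} show that the constants are optimal. Section \ref{moments} treats moments and other linear information. Appendix \ref{general} extends the bound on the end marginals to general state spaces.

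\section{Background on bridges with incomplete marginals}\label{background}

Let $\cX=\{1,\ldots,n\}$ and $N\ge1$. We consider probability distributions on paths $x=(x_0,\ldots,x_N)$, and write $X_t$ for the position at time $t$. A distribution is {\em Markov} if it is the law of a Markov chain, whose transition probabilities may vanish and may depend on time. Equivalently, it is a product of nonnegative factors, each depending on two consecutive states. The Boltzmann and Ruelle-Bowen priors of \cite{CGPT,PP} are Markov. As usual,
\[
\bbD(Q\|P)=\sum_xQ(x)\log\frac{Q(x)}{P(x)},
\]
with $0\log0=0$ and the value $+\infty$ unless $Q\ll P$. We use the same formula for nonnegative vectors and matrices.

A {\em site} is a node at a given time, or an edge at a given time step. We write $v\in x$ if the path $x$ visits the site $v$. The mass of $v$ under $Q$ is $q(v)=\sum_{x\ni v}Q(x)$, and $q_t$ is the law of $X_t$. Primes refer to a second distribution $Q'$.

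\begin{problem}\label{prob}{\em
Let $P$ be Markov. For each site $v$, let $g_v:\bbR\to(-\infty,+\infty]$ be convex and lower semicontinuous, and let $\rho_v\in\bbR$. Minimize, over probability distributions $Q$,
\[
J(Q)=\bbD(Q\|P)+\sum_vg_v\big(q(v)-\rho_v\big).
\]}
\end{problem}

The data $\rho=(\rho_v)$ are {\em feasible} if $J\not\equiv+\infty$. There is then a unique solution, by compactness and strict convexity.

An unobserved site has $g_v=0$. An {\em exact reading} $q(v)=\rho_v$ has $g_v(0)=0$ and $g_v=+\infty$ elsewhere. The incomplete marginal problem of \cite{PP} consists of exact readings on a set $\cX_0$ at time $0$ and a set $\cX_N$ at time $N$. A quadratic $g_v$ describes a noisy reading. Capacities $q(v)\le\rho_v$, as in \cite{HRCK}, and convex congestion costs are also covered.

If the state $(X_t,X_{t+1})$ is inserted between $X_t$ and $X_{t+1}$, a Markov chain remains Markov and its edges become nodes. In the proofs of the next section we therefore let the state space depend on time, and regard all sites as nodes.

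\section{Readings at single nodes}\label{nodes}

\subsection{An inequality for scaled matrices}

For $m,m'\ge0$, put
\[
d(m,m')=\max(m,m')-\sqrt{mm'} .
\]
Since $\min(m,m')\le\sqrt{mm'}\le(m+m')/2$ and $\sqrt{(m+k)(m'+k)}\ge\sqrt{mm'}+k$, we have
\begin{equation}\label{dprop}
\tfrac12|m-m'|\le d(m,m')\le|m-m'|,\qquad d(m+k,m'+k)\le d(m,m')\quad(k\ge0).
\end{equation}

\begin{lemma}\label{matrix}
Let $0\le G\le F$ entrywise, let $u_a,w_b>0$, and set
\[
F'(a,b)=F(a,b)\frac{u_a}{w_b},\qquad G'(a,b)=G(a,b)\frac{u_a}{w_b}.
\]
Let $r,r'$ be the row sums and $c,c'$ the column sums of $F,F'$, and put $\eta=\frac12(\|r-r'\|_1+\|c-c'\|_1)$. Let $m,m'$ be the sums of all the entries of $G,G'$.
\begin{enumerate}
\item[(i)] If $G$ has rank at most one, then $d(m,m')\le\eta$.
\item[(ii)] If $G$ is supported on one row or one column, then $|m-m'|\le\eta$.
\end{enumerate}
\end{lemma}
{\bf Proof} The statement is symmetric in the primed and unprimed matrices, and is trivial if $m=m'$. We may thus assume $m'>m>0$. For a nondecreasing $\tau:(0,\infty)\to[0,1]$, put
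\[
E_\tau(a,b)=\Big(\frac{u_a}{w_b}-1\Big)\big(\tau(u_a)-\tau(w_b)\big)\ge0 .
\]
Using $G\le F$ and $\sum_a(r'_a-r_a)=\sum_b(c'_b-c_b)$, we get
\begin{eqnarray}\nonumber
\sum_{a,b}G(a,b)E_\tau(a,b)&\le&\sum_{a,b}\big(F'(a,b)-F(a,b)\big)\big(\tau(u_a)-\tau(w_b)\big)\\
&=&\sum_a(r'_a-r_a)\big(\tau(u_a)-\tfrac12\big)-\sum_b(c'_b-c_b)\big(\tau(w_b)-\tfrac12\big)\ \le\ \eta.\label{test}
\end{eqnarray}

If $G$ is supported on row $a$, let $\tau$ be the indicator of $[u_a,\infty)$. If it is supported on column $b$, let $\tau$ be the indicator of $(w_b,\infty)$. In both cases the left side of (\ref{test}) is $\sum(G'-G)^+\ge m'-m$. This proves (ii).

For (i), write $G(a,b)=m\alpha_a\beta_b$ with probability vectors $\alpha,\beta$. Multiply $u$ and $w$ by a common constant so that $\sum_b\beta_b/w_b=1$. Then $\theta:=m'/m=\sum_a\alpha_au_a>1$, and
\begin{eqnarray}\nonumber
\frac1m\sum_{a,b}G(a,b)E_\tau(a,b)&=&\sum_a\alpha_a(u_a-1)\tau(u_a)-\sum_b\beta_b\Big(\frac\theta{w_b}-1\Big)\tau(w_b)\\
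&=&\theta-1-\sum_a\alpha_a(u_a-1)\big(1-\tau(u_a)\big)-\sum_b\beta_b\Big(\frac\theta{w_b}-1\Big)\tau(w_b).\label{expand}
\end{eqnarray}
We choose
\[
\tau=\frac{A}{A+B},\qquad A(z)=(z-1)^+,\qquad B(z)=\Big(\frac\theta z-1\Big)^+ .
\]
Here $A+B>0$ because $\theta>1$. Since $A$ is nondecreasing and $B$ is nonincreasing, $\tau$ is nondecreasing. Both $(z-1)(1-\tau(z))$ and $(\theta/z-1)\tau(z)$ are at most $AB/(A+B)$, which vanishes outside $(1,\theta)$. On that interval, $\theta=(1+A)(1+B)\ge(1+\sqrt{AB})^2$, so that
\[
\frac{AB}{A+B}\le\frac{\sqrt{AB}}2\le\frac{\sqrt\theta-1}2 .
\]
Hence (\ref{expand}) is at least $\theta-\sqrt\theta$. By (\ref{test}), $m'-\sqrt{mm'}=m(\theta-\sqrt\theta)\le\eta$.
{\bf Q.E.D.}

\subsection{The trace of a path}\label{trace}

Fix a set $S$ of sites. The {\em trace} of a path is the list of the sites of $S$ that it visits, in time order, preceded by a symbol $o$ and followed by a symbol $\omega$. Let $\{a\to b\}$ be the event that $a$ and $b$ are consecutive in the trace. On this event, the {\em piece} from $a$ to $b$ is the part of the path between them, ends included. It begins at time $0$ if $a=o$, and ends at the last time if $b=\omega$. The {\em trace matrix} of $Q$ is
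\[
F(a,b)=Q(a\to b),\qquad a\in S\cup\{o\},\quad b\in S\cup\{\omega\}.
\]
Row $o$ and column $\omega$ sum to one. For $s\in S$, row $s$ and column $s$ both sum to $q(s)$. Thus readings at any number of times become the two margins of a single matrix.

\begin{lemma}\label{tilt}
Let $Q$ be Markov, and let $Q'$ be a probability distribution of the form
\begin{equation}\label{product}
Q'(x)=\gamma\,Q(x)\prod_{s\in S,\ s\in x}\ell_s,\qquad \gamma>0,\quad\ell_s>0.
\end{equation}
Put $\eta=\sum_{s\in S}|q(s)-q'(s)|$. Then $d(q(v),q'(v))\le\eta$ for every site $v$. Moreover, $|q_0(Z)-q'_0(Z)|\le\eta$ and $|q_N(Z)-q'_N(Z)|\le\eta$ for every set $Z$ of nodes.
\end{lemma}
{\bf Proof} Discard the sites of zero mass, which are the same for $Q$ and $Q'$. For $a\in S$, let $u_a$ be $\gamma$ times the $Q$-expectation, given a visit to $a$, of the product of the factors $\ell_s$ met up to and including $a$. For $b\in S$, let $1/w_b$ be the $Q$-expectation, given a visit to $b$, of the product of the factors met from $b$ on, including $b$. Set $u_o=\gamma$ and $w_\omega=1$.

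Given the piece from $a$ to $b$, the path before $a$ and the path after $b$ are independent under $Q$. Their laws depend only on $a$ and on $b$, respectively. Hence
\begin{equation}\label{piece}
Q'(H)=Q(H)\,u_a/w_b
\end{equation}
for every event $H\subseteq\{a\to b\}$ determined by that piece. In particular, the trace matrices $F,F'$ are related as in Lemma \ref{matrix}, with the same $\eta$.

For $v\in S$ the first claim follows from (\ref{dprop}). For $v\notin S$, let
\[
G(a,b)=Q(a\to b,\ \text{the piece from $a$ to $b$ visits $v$}).
\]
Given a visit to $v$, the last element of the trace before $v$ and the first one after $v$ are independent, by the Markov property. Thus $G$ has rank one. Its entries sum to $q(v)$, and by (\ref{piece}) those of $G'$ sum to $q'(v)$. Lemma \ref{matrix}(i) gives the first claim.

For the initial marginal, apply Lemma \ref{matrix}(ii) to the matrix whose only nonzero row is $G(o,b)=Q(o\to b,\ X_0\in Z)$. For the final marginal, use the column $G(a,\omega)=Q(a\to\omega,\ X_N\in Z)$.
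{\bf Q.E.D.}

\subsection{Stability of the completion}

We can now prove the main result.

\begin{thm}\label{main}
Let $Q,Q'$ solve Problem \ref{prob} for the same $P$ and $(g_v)$, and for feasible data $\rho,\rho'$. Put $\eta=\|\rho-\rho'\|_1$. Then, for every site $v$,
\begin{equation}\label{sitebound}
\max\big(q(v),q'(v)\big)-\sqrt{q(v)q'(v)}\le\eta,\qquad\text{and so}\qquad|q(v)-q'(v)|\le2\eta.
\end{equation}
For every $Z\subseteq\cX$,
\begin{eqnarray}
|q_t(Z)-q'_t(Z)|&\le&\eta\qquad\text{if } t\in\{0,N\},\label{endbound}\\
|q_t(Z)-q'_t(Z)|&\le&2\min(|Z|,n-|Z|)\,\eta\qquad\text{if } 0<t<N.\label{setbound}
\end{eqnarray}
\end{thm}
{\bf Proof} We first reduce to smooth costs. The Moreau envelope
\[
g_v^\varepsilon(z)=\min_y\Big\{g_v(y)+\frac{(z-y)^2}{2\varepsilon}\Big\}
\]
is finite, convex and differentiable, and increases to $g_v$ as $\varepsilon\searrow0$. Let $Q_\varepsilon$ minimize the corresponding functional $J_\varepsilon$. For $\varepsilon<\varepsilon_0$ we have $J_{\varepsilon_0}(Q_\varepsilon)\le J_\varepsilon(Q_\varepsilon)\le J(Q)$. Any limit point $\bar Q$ thus satisfies $J_{\varepsilon_0}(\bar Q)\le J(Q)$ for all $\varepsilon_0$, whence $J(\bar Q)\le J(Q)$ and $\bar Q=Q$. The same holds for $Q'$, and the asserted inequalities pass to the limit.

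Assume then that each $g_v$ is finite, with derivative $\dot g_v$. Since $z\log z$ has slope $-\infty$ at zero, $Q$ has the same support as $P$. The optimality conditions give
\[
Q(x)={\rm const}\cdot P(x)\prod_{v\in x}\exp\big[-\dot g_v(q(v)-\rho_v)\big],
\]
and likewise for $Q'$. Hence $Q$ is Markov and $Q'(x)=\gamma Q(x)\prod_{v\in x}\ell_v$, where
\[
\log\ell_v=\dot g_v\big(q(v)-\rho_v\big)-\dot g_v\big(q'(v)-\rho'_v\big).
\]
Write $\Delta_v=q'(v)-q(v)$. As $\dot g_v$ is nondecreasing,
\begin{equation}\label{monotone}
(\ell_v-1)\big(\Delta_v-(\rho'_v-\rho_v)\big)\le0 .
\end{equation}
We discard the sites of zero mass, and build a set $S$ by distinguishing three cases.
\begin{enumerate}
\item If $\ell_v=1$, we leave $v$ out of $S$.
\item If $\ell_v\ne1$ and $(\ell_v-1)\Delta_v\ge0$, we put $v$ in $S$. By (\ref{monotone}), $\Delta_v$ lies between $0$ and $\rho'_v-\rho_v$.
\item If $(\ell_v-1)\Delta_v<0$, let $k_v=\ell_vq(v)/q'(v)$. Then $\ell_v$ lies strictly between $1$ and $k_v$, so
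\begin{equation}\label{split}
\ell_v=\sigma_vk_v+(1-\sigma_v)\qquad\text{for some }\sigma_v\in(0,1).
\end{equation}
We replace $v$ by two copies. The first has factor $k_v$ and is put in $S$. The second has factor $1$ and is left out.
\end{enumerate}

Extend $Q$ to a law $\tilde Q$ by assigning a visit to a split site $v$ to its first copy with probability $\sigma_v$, independently of everything else. This law is Markov. Define $\tilde Q'$ from $\tilde Q$ by (\ref{product}), with the same $\gamma$ and the new factors. By (\ref{split}), merging the copies turns $\tilde Q'$ into $Q'$. The first copy of $v$ has $\tilde Q'$-mass
\[
q'(v)\,\sigma_vk_v/\ell_v=\sigma_vq(v),
\]
which is also its $\tilde Q$-mass. Within $S$, therefore, only the sites of case 2 change their mass, and the absolute changes add up to at most $\eta$.

Apply Lemma \ref{tilt} to $\tilde Q,\tilde Q'$. It gives (\ref{endbound}), and it gives (\ref{sitebound}) at the sites that were not split. At a split site, it gives
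\[
d\big(q(v)-\sigma_vq(v),\,q'(v)-\sigma_vq(v)\big)\le\eta
\]
for the second copy, and (\ref{sitebound}) follows from (\ref{dprop}). Finally, (\ref{setbound}) follows by summing (\ref{sitebound}) over $Z$ or over its complement.
{\bf Q.E.D.}

\begin{cor}
Let $Q,Q'$ solve two feasible instances of Problem \ref{prob} with the same prior, whose costs and data agree outside a set $C$ of sites. Then (\ref{sitebound})--(\ref{setbound}) hold with $\eta=\sum_{v\in C}|q(v)-q'(v)|$.
\end{cor}
{\bf Proof} Each solution remains optimal if the costs on $C$ are replaced by exact readings equal to its own masses. Theorem \ref{main} applies to the two resulting problems.
{\bf Q.E.D.}

For instance, a new reading moves the completion at any site by at most twice the difference between that reading and its prediction. Closing an edge which carried mass $\eta$ changes no other edge flow by more than $2\eta$.

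\subsection{An iterative algorithm}

The trace also yields a way to compute the solution. Consider feasible exact readings $\rho_s$ on a set $S$, and no other costs. We assume $\rho_s>0$; a zero reading can be absorbed by conditioning $P$ to avoid that site, which leaves it Markov. Put $r_o=c_\omega=1$ and $r_s=c_s=\rho_s$, and define
\[
F^0(a,b)=r_a\,P(a\to b\mid a\text{ is in the trace}).
\]
For $v\notin S$, let $\pi_v(a,b)$ be the $P$-probability, given $a\to b$, that the piece from $a$ to $b$ visits $v$. Set it to zero if $P(a\to b)=0$.

Let $F^{j+1}$ be obtained from $F^j$ by rescaling the columns to have sums $c$ if $j$ is even, and the rows to have sums $r$ if $j$ is odd. This is the classical Sinkhorn iteration on one matrix of order $|S|+1$, whatever the number of observation times. (When all nodes are observed, the link between node traffic and matrix scaling is known, see \cite{QGGU}.) Let $r^j,c^j$ be the margins of $F^j$, and put
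\[
e_j=\|r^j-r\|_1+\|c^j-c\|_1,\qquad q^j(v)=\sum_{a,b}F^j(a,b)\pi_v(a,b).
\]

\begin{prop}
Let $Q^*$ be the solution, and let $\mu=1+\sum_{s\in S}\rho_s$. For all $v\notin S$, $j\ge0$ and $L\ge1$,
\[
|q^j(v)-q^*(v)|\le e_j,\qquad \min_{j<L}e_j\le\sqrt{2\mu\,\bbD(Q^*\|P)/L}.
\]
\end{prop}
{\bf Proof} Let $F\ll F^0$ be a nonnegative matrix with margins $r,c$. Define $Q^F$ by generating the trace with transition probabilities $F(a,b)/r_a$ and filling in the pieces as under $P$. By induction in time, $Q^F$ visits each $s\in S$ with probability $\rho_s$, so its trace matrix is $F$. The logarithm of $Q^F/P$ is the sum of $\log(F/F^0)$ over consecutive pairs of the trace. Hence every $Q\ll P$ with trace matrix $F$ satisfies
\[
\bbD(Q\|P)=\bbD(Q\|Q^F)+\bbD(F\|F^0).
\]
It follows that $Q^*=Q^{F^*}$, where $F^*$ minimizes $\bbD(F\|F^0)$ under the margins $r,c$. In particular, $q^*(v)=\sum_{a,b}F^*(a,b)\pi_v(a,b)$ and $\bbD(F^*\|F^0)=\bbD(Q^*\|P)$.

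The Sinkhorn iteration converges to this minimizer whenever some $F\ll F^0$ has the prescribed margins \cite[Theorem 3.2]{Cs}. As in Lemma \ref{tilt}, the entrywise product $F^0\pi_v$ has rank at most one, and hence so has $F^j\pi_v$. Lemma \ref{matrix}(i), applied to $F^j$ and $F^l$, gives
\[
|q^j(v)-q^l(v)|\le\|r^j-r^l\|_1+\|c^j-c^l\|_1 .
\]
Letting $l\to\infty$ proves the first claim.

The second claim follows by the argument of \cite{AWR}. The decrement $\bbD(F^*\|F^j)-\bbD(F^*\|F^{j+1})$ equals $\bbD(c\|c^j)$ or $\bbD(r\|r^j)$. By Pinsker's inequality it is at least $e_j^2/(2\mu)$, and we sum over $j<L$.
{\bf Q.E.D.}

Theorem \ref{main} also gives a stopping rule for the scheme of \cite{PP}. Each of its normalized iterates is, up to a constant, $P$ times factors at the observed sites, and so solves the problem for its own readings. Its error at any site is thus at most twice its $\ell^1$ residual.

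\section{Two examples}\label{examples}

A single reading at time $0$ or $N$ shows that (\ref{endbound}) is sharp. We now show that (\ref{sitebound}) and (\ref{setbound}) are sharp as well. Both examples have $N=2$, with exact readings at the initial and final times only.

\subsection{One unobserved node}

Let $n=3$, $\cX_0=\{1,2\}$ and $\cX_2=\{3\}$. Given $0<m<m'<1/2$, put $y=\sqrt{mm'}$ and $\eta=m'-y$. Let $P$ be given by
\[
\begin{array}{c|cccccc}
x&(2,1,2)&(1,1,2)&(2,1,3)&(1,1,3)&(2,2,2)&(3,3,3)\\ \hline
P(x)&y^2/m'&\eta y/m'&\eta y/m'&\eta^2/m'&\frac12-y&\frac12-\eta
\end{array}
\]
It is Markov, since $X_0$ and $X_2$ are independent given $X_1$. For the readings $q_0(1)=\eta$ and $q_0(2)=q_2(3)=1/2$, the solution is $Q'=P$, and $q'_1(1)=m'$.

Now lower the first reading to zero. The path $(3,3,3)$ must then carry mass $1/2$, and so $(2,1,3)$ carries none. The remaining mass is shared by $(2,1,2)$ and $(2,2,2)$ in proportion to $P$. Thus
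\[
q_1(1)=\frac{m}{1+2m-2y}.
\]
Let $m,m'\to0$ with $\theta=m'/m$ fixed. Then
\[
\frac{q'_1(1)}{q_1(1)}\to\theta,\qquad \frac{d(q_1(1),q'_1(1))}{\eta}\to1,\qquad \frac{q'_1(1)-q_1(1)}\eta\to1+\frac1{\sqrt\theta}.
\]
The first inequality in (\ref{sitebound}) is therefore sharp for every ratio $\theta>1$. Letting $\theta\searrow1$ shows that the constant two is optimal.

The mechanism is simple. One more vehicle at node $1$ must pass through node $1$ at time $1$. Since the total is fixed, one vehicle fewer starts at node $3$. The sensor at the end of that route then needs a replacement, which also passes through node $1$.

\subsection{Many unobserved nodes}

We show that, for every $n\ge3$ and $1\le k<n/2$, the constant $2k$ in (\ref{setbound}) cannot be lowered for sets of size $k$. Let $R>1$, and let $P$ be proportional to the weights
\[
\begin{array}{ll}
R^{2j-1+i+l}&\text{on }(j+i,\,j,\,j+l),\quad 1\le j\le n-2,\quad i,l\in\{0,1\},\\
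R^{2n-2}&\text{on }(n-1,n-1,n-1),\\
1&\text{on }(n,n,1).
\end{array}
\]
Again $X_0$ and $X_2$ are independent given $X_1$. Take $\cX_0=\{1,\ldots,n-1\}$ and $\cX_2=\{2,\ldots,n-1\}$. Start from the readings of $P$ itself, and raise $q_0(1)$ by $s$. Then $q_0(n)$ falls by $s$, and all other end masses stay fixed.

Form an electrical network with a vertex $a_j$ for each initial node $j\le n$ and a vertex $b_j$ for each final node $j\le n-1$. Each path $x$ is a resistor between $a_{x_0}$ and $b_{x_2}$, with conductance equal to its weight. We look for the solution in the form
\[
Q_s(x)=P(x)\exp\big[U_s(x_0)-W_s(x_2)\big];
\]
a distribution of this form with the right end marginals is optimal. The linearized marginal equations at $s=0$ are Kirchhoff's equations on this connected network. By the implicit function theorem, $Q_s$ exists and is smooth for small $s$. Its derivative at $s=0$ is the unit current from $a_1$ to $a_n$, counted positively from an $a$-vertex to a $b$-vertex.

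Apart from the resistor $b_1a_n$, the network is a ladder, which the current enters at $a_1$ and leaves at $b_1$. The rails $a_jb_{j+1}$ and $b_ja_{j+1}$ have conductance $R^{2j}$. The ladder is closed by the resistor $(n-1,n-1,n-1)$. The other resistors between $a_j$ and $b_j$ form the $j$th rung, of conductance at most $2R^{2j-1}$. The part of the ladder beyond this rung has effective conductance at least $R^{2j}/3$. Hence each rung diverts at most a fraction $6/R$ of the current.

As $R\to\infty$, the whole current thus runs out along $a_1,b_2,a_3,\ldots$ and returns along $\ldots,b_3,a_2,b_1$. Both rails with middle node $j$ carry a current tending to $(-1)^{j-1}$. Therefore
\[
\frac{\partial}{\partial s}\Big|_{s=0}Q_s(X_1=j)\longrightarrow2(-1)^{j-1},\qquad1\le j\le n-2 .
\]
The set $Z=\{1,3,\ldots,2k-1\}$ gives the claim. In particular, the path law itself admits no Lipschitz bound in total variation which is independent of the network.

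The zeros of the priors play no role in these examples, or in those of the next section. Mix the initial law and the transitions of $P$ with uniform ones, with weight $\delta$, to obtain $P_\delta$. Let $Q_\delta$ be the solution for the same data. Any limit point $\bar Q$ as $\delta\to0$ fits the data, and
\[
\bbD(\bar Q\|P)\le\limsup_{\delta\to0}\bbD(Q_\delta\|P_\delta)\le\lim_{\delta\to0}\bbD(Q\|P_\delta)=\bbD(Q\|P).
\]
Thus $Q_\delta\to Q$, and the worst-case constants are the same for positive priors.

\section{Moments and other linear information}\label{moments}

Fix functions $f_1,\ldots,f_k$ on $\cX$, not all constant, and let $V$ be the span of $1,f_1,\ldots,f_k$. Suppose that the data are
\[
m_{t,i}=\sum_{y\in\cX}f_i(y)q_t(y),\qquad 0\le t\le N,\quad1\le i\le k,
\]
and that $Q$ minimizes $\bbD(Q\|P)$ under these constraints. The worst-case amplification is
\[
\Lambda_N=\sup\ \frac{\max_{t,y}|q_t(y)-q'_t(y)|}{\sum_{t,i}|m_{t,i}-m'_{t,i}|},
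\]
where the supremum is over Markov priors and pairs of distinct feasible data. We call $V$ {\em nodal} if it is spanned by $1$ and the indicators of some single nodes.

\begin{thm}\label{dichotomy}
If $V$ is nodal, then $\sup_N\Lambda_N<\infty$. Otherwise, there is $c>0$, depending only on $f_1,\ldots,f_k$, such that
\[
\Lambda_N\ge c\Big(\frac{1+\sqrt5}2\Big)^N\qquad\text{for all }N\ge1.
\]
\end{thm}
{\bf Proof} If $V$ is nodal, the data at each time are equivalent to exact readings at a fixed set of nodes, and these readings are fixed affine functions of the data. Theorem \ref{main} gives the first claim.

Suppose that $V$ is not nodal. Two marginals give the same data exactly when their difference lies in $V^\perp$. This space is spanned by its nonzero vectors of minimal support. Each of them sums to zero, and so has at least two nonzero entries. In each of the two cases below we choose a prior for which the data determine all the marginals.

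{\em Case 1: some $h\in V^\perp$ of minimal support has at least three nonzero entries.} Let $Y$ be its support, $A=\{h>0\}$ and $B=\{h<0\}$. After changing the sign of $h$, we may assume $|A|\ge2$. Let $y$ minimize $h$ on $A$, fix $z\in B$, and put
\[
\kappa=h(A)/h(y)=-h(B)/h(y)\ge2 ,
\]
where $h(A)$ denotes the sum of $h$ over $A$. Let the prior start uniformly on $\{y,z\}$. It jumps from $B$ to $y$, and from $A$ to a uniform point of $Y\setminus\{y\}$. Distributions $q_0,\ldots,q_N$ on $Y$ are the marginals of some $Q\ll P$ if and only if
\begin{equation}\label{flow1}
q_0(\{y,z\})=1,\qquad q_{t+1}(y)=q_t(B)\quad(0\le t<N).
\end{equation}
By minimality of $Y$, two such sequences with the same data differ at time $t$ by a multiple $s_th$. Since $|Y|\ge3$, (\ref{flow1}) gives $s_0=0$, and it also gives $s_{t+1}=-\kappa s_t$. The two sequences therefore coincide.

Choose a positive distribution $\nu$ on $Y$ with $\nu(y)=\nu(B)=1/3$. Whenever its entries are nonnegative, the sequence
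\[
q_0(z)=1-q_0(y)=\tfrac13+s\,h(y),\qquad q_t=\nu+s(-\kappa)^{t-1}h\quad(t\ge1)
\]
satisfies (\ref{flow1}). Its data depend on $s$ only at time $0$. Comparing $s=0$ with a small $s\ne0$ gives $\Lambda_N\ge c\kappa^N\ge c\,2^N$.

{\em Case 2: all vectors of minimal support have two nonzero entries.} Declare two nodes equivalent if the difference of their indicators lies in $V^\perp$. Then $V$ consists of the functions which are constant on each class. As $V$ is not nodal, two classes have more than one element. Relabel the nodes so that these classes contain $\{1,2\}$ and $\{3,4\}$, respectively.

Let the prior start uniformly on $\{2,4\}$. It makes the moves $1\to1$, $3\to1$ and $2\to4$ with probability one, and the moves $4\to2$ and $4\to3$ with probability $1/2$. The possible sequences of marginals are those on $\{1,2,3,4\}$ with
\[
q_0(1)=q_0(3)=0,\qquad q_{t+1}(1)=q_t(1)+q_t(3),\qquad q_{t+1}(4)=q_t(2).
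\]
The data amount to the numbers $z_t=q_t(1)+q_t(2)$, which determine all the marginals recursively.

Start from the data of $P$, and lower $z_0$ by a small $s$. The new data are feasible, since $q_0(1),q_0(3),q_1(1)$ stay zero and the other masses on $\{1,2,3,4\}$ are positive under $P$. For $t\ge1$, the marginal changes by $(a_t,-a_t,b_t,-b_t)$, where
\[
(a_1,b_1)=(0,s),\qquad (a_{t+1},b_{t+1})=(a_t+b_t,\,a_t).
\]
This is the Fibonacci recursion, and the bound follows.
{\bf Q.E.D.}

For the first $k$ moments, $f_i(y)=y^i$ with $1\le k\le n-2$, Case 1 applies with $h(j+1)=(-1)^j\binom{k+1}{j}$, $0\le j\le k+1$. Then $\kappa=2^k$. A change of order $2^{-kN}$ in the initial moments can thus change the final marginal by an amount independent of $N$.

Case 2 also shows that Theorem \ref{main} needs the Markov property. Merge nodes $1$ and $2$. The merged path determines the original one, since the merged node stands for $2$ at time $0$ or right after node $4$, and for $1$ otherwise. We obtain a second-order chain on three nodes, observed at a single node, for which the amplification at node $3$ is exponential.

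\section{Conclusion}

For a Markov prior, readings at single nodes or edges give a completion which amplifies errors by at most a factor of two at any site. This holds at every temperature, on every graph and under arbitrary convex costs at the sites, and the factor cannot be improved. Among linear statistics of the marginals given at each time, only those equivalent to node readings have an amplification bounded in the horizon. We have not determined the best constant in (\ref{setbound}) when $|Z|=n/2$.

\appendix
\section{General state spaces}\label{general}

Since (\ref{endbound}) does not involve $n$, it extends to the continuous setting of \cite[Appendix C]{PP}, with any finite number of observation times. Let $\cX$ be a standard Borel space. Let $P$ be a Markov law on $\cX^{N+1}$ whose transitions have densities with respect to a $\sigma$-finite measure. At each time $t$, we prescribe the restriction $\rho_t$ of $q_t$ to a Borel set $\cX_t$, which may be empty. The data are feasible if they are matched by a law of finite relative entropy. There is then a unique minimizer of $\bbD(\cdot\|P)$ among the laws that match them \cite[Theorem 2.1]{Cs}.

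\begin{prop}
Let $Q,Q'$ be the minimizers for feasible data $\rho,\rho'$. For every Borel set $Z$ and for $t\in\{0,N\}$,
\[
|q_t(Z)-q'_t(Z)|\le\sum_{i=0}^N|\rho_i-\rho'_i|(\cX_i).
\]
\end{prop}
{\bf Proof} Let $p_t$ be the marginals of $P$ and $\lambda=p_0\otimes\cdots\otimes p_N$. Then $dP/d\lambda=\prod_tk_t(x_t,x_{t+1})$, where $k_t$ is the density of the two-time marginal $p_{t,t+1}$ with respect to $p_t\otimes p_{t+1}$.

Take a refining sequence of finite partitions which generates the Borel sets, and in which $Z$ and the $\cX_t$ are unions of cells. Define $P^j$ by replacing each $k_t$ with its averages over products of cells of the $j$th partition. Under $P^j$, the sequence of visited cells is Markov. By martingale convergence and a telescoping sum, $P^j\to P$ in total variation. Let $Q^j$ minimize $\bbD(\cdot\|P^j)$ when only the masses of the cells in each $\cX_t$ are prescribed. On cells, this is an instance of Problem \ref{prob}.

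One competitor for $Q^j$ is the Markov chain on cells having the same consecutive two-time marginals as $Q$. Writing $\bbD_j$ for relative entropy on cells, we get
\[
\bbD(Q^j\|P^j)\le\sum_{t=0}^{N-1}\bbD_j(q_{t,t+1}\|p_{t,t+1})-\sum_{t=1}^{N-1}\bbD_j(q_t\|p_t).
\]
Each term converges to its finite counterpart without the index $j$. By the chain rule and convexity, the limit of the right side is at most $\bbD(Q\|P)$.

For every event $H$, we have $Q^j(H)\log(1/P^j(H))\le\bbD(Q^j\|P^j)+\log2$. The densities $dQ^j/d\lambda$ are therefore uniformly integrable. Hence every subsequence of $(Q^j)$ has a further subsequence which converges on all Borel sets, to some $\bar Q$. This limit matches the data. For bounded measurable $f$,
\[
\int f\,dQ^j-\log\int e^f\,dP^j\le\bbD(Q^j\|P^j).
\]
Passing to the limit and taking the supremum over $f$ gives $\bbD(\bar Q\|P)\le\bbD(Q\|P)$, so that $\bar Q=Q$.

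Thus $Q^j\to Q$ on all Borel sets, and the same holds for the primed data. It remains to apply (\ref{endbound}) on cells and let $j\to\infty$.
{\bf Q.E.D.}

\begin{thebibliography}{99}

\bibitem{AWR} {\sc J. Altschuler, J. Weed and P. Rigollet}, Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration, {\em Advances in Neural Information Processing Systems}, {\bf 30} (2017).

\bibitem{BS} {\sc H. Brezis and W. A. Strauss}, Semi-linear second-order elliptic equations in $L^1$, {\em J. Math. Soc. Japan}, {\bf 25} (1973), 565--590.

\bibitem{CL} {\sc G. Carlier and M. Laborde}, A differential approach to the multi-marginal Schr\"odinger system, {\em SIAM J. Math. Anal.}, {\bf 52} (2020), 709--717.

\bibitem{CGPT} {\sc Y. Chen, T. T. Georgiou, M. Pavon and A. Tannenbaum}, Robust transport over networks, {\em IEEE Trans. Automatic Control}, {\bf 62} (2017), 4675--4682.

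\bibitem{CCGT} {\sc A. Chiarini, G. Conforti, G. Greco and L. Tamanini}, A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm, arXiv:2412.09235.

\bibitem{Cs} {\sc I. Csisz\'ar}, $I$-divergence geometry of probability distributions and minimization problems, {\em Ann. Probab.}, {\bf 3} (1975), 146--158.

\bibitem{DLP} {\sc D. Duan, H. Lyu and W. Powell}, Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges, arXiv:2604.23461.

\bibitem{EN} {\sc S. Eckstein and M. Nutz}, Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm, {\em SIAM J. Math. Anal.}, {\bf 54} (2022), 5922--5948.

\bibitem{EHJK} {\sc F. Elvander, I. Haasler, A. Jakobsson and J. Karlsson}, Multi-marginal optimal transport using partial information with applications in robust localization and sensor fusion, {\em Signal Processing}, {\bf 171} (2020), 107474.

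\bibitem{EFO} {\sc M. Englert, T. Franke and L. Olbrich}, Sensitivity of Wardrop equilibria, {\em Theory Comput. Syst.}, {\bf 47} (2010), 3--14.

\bibitem{GV} {\sc F. Granot and A. F. Veinott, Jr.}, Substitutes, complements and ripples in network flows, {\em Math. Oper. Res.}, {\bf 10} (1985), 471--497.

\bibitem{HRCK} {\sc I. Haasler, A. Ringh, Y. Chen and J. Karlsson}, Scalable computation of dynamic flow problems via multimarginal graph-structured optimal transport, {\em Math. Oper. Res.}, {\bf 49} (2024), 986--1011.

\bibitem{JKT} {\sc M. Jacobs, I. Kim and J. Tong}, The $L^1$-contraction principle in optimal transport, arXiv:2006.09557.

\bibitem{KS} {\sc J. G. Kemeny and J. L. Snell}, {\em Finite Markov Chains}, Van Nostrand, 1960.

\bibitem{LS} {\sc F. L\'eger and M. Sylvestre}, A comparison principle for variational problems, with an application to optimal transport, preprint, 2025.

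\bibitem{MHAK} {\sc M. Mascherpa, I. Haasler, B. Ahlgren and J. Karlsson}, Estimating pollution spread in water networks as a Schr\"odinger bridge problem with partial information, {\em European J. Control}, {\bf 74} (2023), 100846.

\bibitem{MMKK} {\sc M. Mascherpa, V. Moln\"o, C. S. Kalles{\o}e and J. Karlsson}, A proximal approach to the Schr\"odinger bridge problem with incomplete information and application to contamination tracking in water networks, arXiv:2604.06078.

\bibitem{PP} {\sc A. M. Pathan and M. Pavon}, Entropy-regularized optimal transport over networks with incomplete marginals information, arXiv:2404.00348.

\bibitem{QGGU} {\sc Z. Qu, A. Galichon, W. Gao and J. Ugander}, On Sinkhorn's algorithm and choice modeling, arXiv:2310.00260.

\bibitem{YKS} {\sc R. Yao, Y.-H. Kim and G. Schiebinger}, Quantitative stability of many-marginal Schr\"odinger bridge, arXiv:2604.15191.

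\end{thebibliography}
\end{document}
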